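\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\widehat{\mathbb{E}}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Minimax Sample Complexity of Offline Robust Reinforcement Learning with Value and Dual Function Classes}
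\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust reinforcement learning (RL) seeks a policy that does well on every model close to the one that produced the data. We study the offline problem of Panaganti, Xu, Kalathil and Ghavamzadeh (2022), which has a total variation ball of radius $\rho$, a value class $\cF$, a dual class $\cG$, and density ratios bounded by $\kappa$. Let $H=1/(1-\gamma)$ and $B=1/(1-\gamma+\gamma\rho)\asymp\min\{H,1/\rho\}$. Their guarantee for Robust Fitted Q-Iteration (RFQI) requires order $\kappa^2H^6\rho^{-2}\eps^{-2}\log(|\cF||\cG|)$ samples. We prove that the minimax sample complexity at small $\eps$ is
\[
\Theta\big(\kappa HB^3\,(\log|\cF|+\rho\log|\cG|)\,/\,\eps^2\big).
\]
More generally, for $\gamma\ge 1/2$, $\rho\le1/2$ and $\kappa\ge8$, we determine the minimax error at every sample size up to universal constants. In particular, the complexity of the dual class is discounted by the factor $\rho$, and by no more. Our algorithm needs $\cG$ to contain only one dual function, that of the optimal value. With a policy class, a pessimistic variant attains the same form of bound under nominal coverage of a single policy. We also show that RFQI can have error of order $N^{-1/4}$ under its stated assumptions.
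\end{abstract}

\section{Introduction}

A policy learned from logged transitions is often deployed on a system whose dynamics differ from those in the log. The robust Markov decision process (RMDP) accounts for this by scoring a policy on the worst model in an uncertainty set \citep{iyengar,nilim}. When the state space is large, the learner has to estimate this worst case from nominal data through function approximation.

\citet{rfqi} proposed RFQI for this problem with total variation (TV) uncertainty. It uses a class $\cF$ for action values and a class $\cG$ for the dual variable of the robust Bellman operator. Write $H=1/(1-\gamma)$, and let $\kappa$ be the bound on density ratios, which is $\sqrt C$ in their notation. Their main theorem bounds the suboptimality after $K$ iterations on $N$ samples by a constant times
\begin{equation}\label{eq:old}
\gamma^KH^2+\kappa H^2\big(\sqrt{\eps_{\rm c}}+\gamma\eps_{\rm dual}\big)+\frac{\kappa H^3}{\rho}\sqrt{\frac{\log(2|\cF||\cG|/\delta)}{N}},
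\end{equation}
where $\eps_{\rm c}$ and $\eps_{\rm dual}$ are the approximation errors of the two classes. They asked for a lower bound and for weaker assumptions. This paper gives both. We first describe the closest results; Appendix~\ref{app:related} records the origins of the tools we use.

\textbf{Offline RL:} Under Bellman completeness and concentratability, order $\kappa H^4\eps^{-2}\log|\cF|$ samples suffice in the non-robust problem \citep{xiejiang}. \citet{xixie} recently showed that $H^4/\eps^2$ is necessary for constant $\kappa$ and $|\cF|$. Pessimism replaces coverage of all policies by coverage of one \citep{bcp}. These problems have no dual class.

\textbf{Robust RL:} For TV uncertainty, sharp rates are known in the tabular case with a generative model \citep{shi}. Offline guarantees are known for linear models \citep{liuxu,wangshichi}, and for methods that learn the transition law \citep{blanchet,cheng}. The works nearest to ours use value and dual classes. \citet{rpq} extend RFQI to divergence penalties and to hybrid data, and \citet{ghosh} treat online learning. Their bounds, like \eqref{eq:old}, depend on the two classes through $\log(|\cF||\cG|)$.

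\textbf{Challenges and Our Contributions:} Three obstacles stand between \eqref{eq:old} and the optimal rate.\\
$(i)$ \emph{Fitting the dual function.} The dual loss is piecewise linear. Minimizing it leaves an error of order $N^{-1/2}$ in $L^1$, which the change of distribution multiplies by $\kappa$ rather than $\sqrt\kappa$.\\
$(ii)$ \emph{The price of the dual class.} At $\rho=0$ no dual class is needed, so its price should vanish as $\rho\to0$. The bound \eqref{eq:old} diverges instead.\\
$(iii)$ \emph{The lower bound.} To show that $\log|\cG|$ is needed, one must hide information in the dual function without enlarging the class $\cF$, which has to be closed under the Bellman operator.

We do not estimate the dual function. Every dual function gives a lower bound on the robust backup, so we use $\cG$ to certify that a candidate value function does not exceed its own backup. Only the upward noise of these certificates must be controlled uniformly over $\cG$, and the part of it that depends on the dual function has variance proxy proportional to $\rho$. This yields Theorem~\ref{thm:upper}. Theorem~\ref{thm:lower} is a lower bound that matches it jointly in $N,\kappa,\gamma,\rho,|\cF|$ and $|\cG|$. The same tests give a guarantee under single-policy coverage (Theorem~\ref{thm:single}) and an iterative algorithm that improves each term of \eqref{eq:old} (Theorem~\ref{thm:iter}).

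\textbf{Notations:} We write $z=(s,a)$, $(x)_+=\max\{x,0\}$ and $[m]=\{1,\dots,m\}$. For a measure $u$ and a function $V$, $uV$ is the integral of $V$. For $f:\cS\times\cA\to\mathbb R$, let $V_f(s)=\max_af(s,a)$ and $f(s,\pi)=\sum_a\pi(a|s)f(s,a)$, and let $\pi_f$ be a greedy policy. The argument $d_0$, as in $V(d_0)$, denotes an average over $s\sim d_0$. The symbols $\asymp$ and $\Theta$ hide universal constants only.

\section{Preliminaries}

\textbf{Robust Markov Decision Process:} The sets $\cS$ and $\cA$ are finite and arbitrarily large. The reward $r(z)\in[0,1]$, the discount $\gamma\in(0,1)$, the radius $\rho\in(0,1)$ and the initial distribution $d_0$ are known. The nominal model $P^o$ is unknown. The uncertainty set is
\[
\cP=\otimes_z\cP_z,\qquad \cP_z=\{P_z\in\Delta(\cS):\tfrac12\|P_z-P^o_z\|_1\le\rho\}.
\]
The robust value $V^\pi$ is the infimum over $P\in\cP$ of the expected discounted return of $\pi$. We put $V^*=\sup_\pi V^\pi$, $J^\pi=V^\pi(d_0)$ and $J^*=V^*(d_0)$.

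We use the robust Bellman equations \citep{iyengar,wiesemann}. For stationary $\pi$,
\[
V^\pi=Q^\pi(\cdot,\pi),\qquad Q^\pi(z)=r(z)+\gamma\min_{P_z\in\cP_z}P_zV^\pi .
\]
The function $Q^*$ is the unique solution of $Q(z)=r(z)+\gamma\min_{P_z\in\cP_z}P_zV_Q$. Moreover $V^*=V_{Q^*}$, and $\pi^*=\pi_{Q^*}$ is optimal.

Two horizons will appear:
\[
H=\frac1{1-\gamma},\qquad B=\frac1{1-\gamma(1-\rho)} .
\]
They satisfy $B\ge1$ and $\frac12\min\{H,1/\rho\}\le B\le\min\{H,1/\rho\}$. The nominal occupancy of $\pi$ from $d_0$ is $d^\pi(z)=(1-\gamma)\sum_{k\ge0}\gamma^k\pr_{\pi,P^o}(z_k=z)$.

\section{Offline Robust Reinforcement Learning}

The dataset $\cD=\{(z_i,s_i')\}_{i=1}^N$ is i.i.d., with $z_i\sim\mu$ and $s_i'\sim P^o_{z_i}$. We write $\En$ for the average over $\cD$. The learner has a finite class $\cF$ of functions $\cS\times\cA\to[0,b]$, where $b\ge B$, and a finite class $\cG$ of functions $\cS\times\cA\to[0,\infty)$. \citet{rfqi} take $b=H$. We will see that one can take $b=B$ when the classes are well specified.

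\begin{assumption}[Concentratability]\label{as:cov}
Every stationary policy satisfies $d^\pi\le\kappa\mu$.
\end{assumption}

\begin{assumption}[Vanishing minimal value]\label{as:min}
$\min_sV^*(s)=0$.
\end{assumption}

Assumption~\ref{as:min} comes from \citet{lu}. It follows from the fail-state assumption of \citet{rfqi}, which asks for an absorbing state with zero reward. It is in force throughout. The conditions on $\cF$ and $\cG$ are stated after the dual reformulation.

\section{Robust Q-Selection: Algorithm and Main Results}

\subsection{Dual Reformulation of the Robust Bellman Operator}

Let $\cU_z$ be the set of measures $u$ on $\cS$ with $0\le u\le P^o_z$ and total mass $1-\rho$. Let
\[
\psi(\eta,v)=\rho(\eta-v)_++(1-\rho)(v-\eta)_+
\]
be the quantile loss. Checking the cases $\eta\ge v$ and $\eta<v$ gives
\begin{equation}\label{eq:pinball}
\min\{v,\eta\}-\rho\eta=(1-\rho)v-\psi(\eta,v).
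\end{equation}
The following form of TV duality is known. We prove it in Appendix~\ref{app:dual} for completeness.

\begin{proposition}\label{prop:dual}
For $V:\cS\to[0,b]$,
\[
\min_{P_z\in\cP_z}P_zV=\rho\min_sV(s)+\min_{u\in\cU_z}uV,\qquad
\min_{u\in\cU_z}uV=\max_{\eta\in[0,b]}\E_{s'\sim P^o_z}\big[\min\{V(s'),\eta\}-\rho\eta\big].
\]
\end{proposition}

Define the backup, the sample target of RFQI, and the mean of that target by
\begin{gather*}
\cT V(z)=r(z)+\gamma\min_{u\in\cU_z}uV,\qquad
y_{V,g}(z,s')=r(z)+\gamma\big(\min\{V(s'),g(z)\}-\rho g(z)\big),\\
\cT_gV(z)=\E_{s'\sim P^o_z}[y_{V,g}(z,s')].
\end{gather*}
Replacing $g$ by $\min\{g,b\}$ can only increase $y_{V,g}$, so we assume $0\le g\le b$ from now on. By Proposition~\ref{prop:dual}, $\cT_gV\le\cT V$. We call $g$ an \emph{optimal dual function} for $V$ if equality holds. Also $0\le\cT V\le b$, because $b\ge B$. Assumption~\ref{as:min} gives $\min_sV^\pi(s)=0$ for every $\pi$. Hence
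\[
Q^\pi=\cT V^\pi,\qquad Q^*=\cT V^*,\qquad 0\le V^*\le B .
\]

We measure approximation errors by
\[
e_\cF(V)=\min_{h\in\cF}\E_\mu|h-\cT V|,\qquad e_\cG(V)=\min_{g\in\cG}\E_\mu[\cT V-\cT_gV],
\]
and we set
\[
\eps_\cF=\max_{f\in\cF}e_\cF(V_f),\qquad \eps_\cG=\max_{f\in\cF}e_\cG(V_f),\qquad
\eps_*=\min_{f\in\cF}\big\{\E_\mu|f-\cT V_f|+e_\cG(V_f)\big\}.
\]
The errors in \eqref{eq:old} satisfy $\eps_\cF\le\sqrt{\eps_{\rm c}}$ and $\eps_\cG\le\gamma\eps_{\rm dual}$. The error $\eps_*$ concerns a single pair $(f,g)$. It vanishes if $Q^*\in\cF$ and $\cG$ contains an optimal dual function for $V^*$.

An instance is \emph{well specified} if, for every $f\in\cF$, we have $\cT V_f\in\cF$ and $\cG$ contains an optimal dual function for $V_f$. These are the completeness and dual realizability assumptions of \citet{rfqi} in exact form. In that case $Q^*\in\cF$, since $f\mapsto\cT V_f$ is a contraction and $\cF$ is finite. The subclass $\{f\in\cF:f\le B\}$ contains $Q^*$ and is still closed under this map. After discarding the other functions we have $b=B$ and $\eps_\cF=\eps_\cG=\eps_*=0$.

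\subsection{One-Sided Tests of the Bellman Residual}

A union bound over $\cG$ is needed because the data can make a poor dual function look good. The next lemma limits this effect.

\begin{lemma}\label{lem:noise}
Fix $z$ and $V:\cS\to[0,b]$, and let $s'\sim P^o_z$. For every $g$ we can write $y_{V,g}(z,s')-\cT V(z)=X_V+Y_{V,g}$. Here $X_V$ does not depend on $g$, has mean zero, and lies in an interval of length $b$. The second term satisfies
\[
Y_{V,g}\le\rho b,\qquad \E\, e^{\lambda Y_{V,g}}\le e^{\lambda^2\rho b^2/2}\quad\text{for all }\lambda\ge0 .
\]
\end{lemma}

It matters that the bound holds for all $\lambda\ge0$. The range term in Bernstein's inequality would cancel the gain of $\rho$ in what follows.

Fix, independently of the data, a finite family $\cV$ of functions $\cS\to[0,b]$, and fix $\delta\in(0,1)$. Define the effective sample size $n$, the complexity $\Lambda$ and the tolerance $\tau$ by
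\begin{equation}\label{eq:param}
n=\frac{NB}{\kappa H},\qquad
\Lambda=\log\frac{9|\cF|^2|\cV|}{\delta}+\min\{\rho\log|\cG|,\ \rho^2n\},\qquad
\tau=2b\sqrt{\Lambda/n}.
\end{equation}
For $f\in\cF$ and $V\in\cV$ let
\begin{align}
R^+(f,V)&=\min_{g\in\cG}\max_{h\in\cF}\ \En\big[\one\{f-h>2\tau\}\,(f-y_{V,g}-\tau)\big],\label{eq:Rp}\\
R^-(f,V)&=\max_{g\in\cG}\max_{h\in\cF}\ \En\big[\one\{h-f>2\tau\}\,(y_{V,g}-f-\tau)\big].\nonumber
\end{align}
The statistic $R^+$ detects that $f$ lies above $\cT V$, and $R^-$ detects that it lies below.

\begin{lemma}\label{lem:test}
Suppose $\tau\le b$, and put $\xi=\tau B/(4\kappa H)$. With probability at least $1-\delta$, the following hold for all $f\in\cF$ and $V\in\cV$, where $D=f-\cT V$:
\begin{align}
R^+(f,V)&\le2\E_\mu(D)_++2e_\cG(V)+3\xi,\label{eq:t1}\\
R^-(f,V)&\le2\E_\mu(-D)_++3\xi,\label{eq:t2}\\
\E_\mu(D-2\tau)_+&\le2R^+(f,V)+4e_\cF(V)+8\xi,\label{eq:t3}\\
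\E_\mu(-D-2\tau)_+&\le2R^-(f,V)+4e_\cF(V)+4e_\cG(V)+8\xi.\label{eq:t4}
\end{align}
\end{lemma}

The dual error does not appear in \eqref{eq:t3}. A small value of $R^+$ is therefore a valid certificate whatever $\cG$ contains. This is why one dual function will suffice.

\subsection{Robust Q-Selection}

The algorithm selects the candidate with the largest initial value, after a penalty for exceeding its own backup.

\begin{algorithm}[ht]
\caption{Robust Q-Selection (RQS)}\label{alg:rqs}
\begin{algorithmic}[1]
\STATE \textbf{Input:} dataset $\cD$, classes $\cF$ and $\cG$, coverage bound $\kappa$, confidence level $\delta$.
\STATE Set $\cV=\{V_f:f\in\cF\}$ and compute $\tau$ from \eqref{eq:param}.
\STATE Compute $\hat f\in\argmax_{f\in\cF}\big\{V_f(d_0)-2\kappa H\,R^+(f,V_f)\big\}$, with $R^+$ as in \eqref{eq:Rp}.
\STATE \textbf{Output:} the greedy policy $\hat\pi=\pi_{\hat f}$.
\end{algorithmic}
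\end{algorithm}

\begin{theorem}[Upper bound]\label{thm:upper}
Under Assumptions~\ref{as:cov} and~\ref{as:min}, with probability at least $1-\delta$, the output of RQS satisfies
\[
J^*-J^{\hat\pi}\le 11\,b\sqrt{\frac{\kappa HB\Lambda}{N}}+4\kappa H(\eps_\cF+\eps_*).
\]
In particular, on well-specified instances, taking $b=B$,
\[
J^*-J^{\hat\pi}\le11\sqrt{\frac{\kappa HB^3\big(\log(9|\cF|^3/\delta)+\rho\log|\cG|\big)}{N}} .
\]
\end{theorem}

For integers $M_\cF,M_\cG\ge2$ and $n=NB/(\kappa H)$, define
\[
\Psi=\min\Big\{B,\ B^2\sqrt{\frac{\log M_\cF}{n}}\Big\}+\min\Big\{\rho B^2,\ B^2\sqrt{\frac{\rho\log M_\cG}{n}}\Big\}.
\]

\begin{theorem}[Lower bound]\label{thm:lower}
There is a universal $c>0$ with the following property. Let $\gamma\in[1/2,1)$, $\rho\in(0,1/2]$, $\kappa\ge8$, $M_\cF,M_\cG\ge2$ and $N\ge1$. For every learner there is a well-specified instance on which
\[
\pr\big(J^*-J^{\hat\pi}\ge c\Psi\big)\ge1/7 .
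\]
The instance has two actions, a fail state, $|\cF|\le M_\cF$, $|\cG|\le M_\cG$, and $d^\pi\le\kappa\mu$ for all policies. The learner may know $\mu$, may randomize, and may output a history-dependent policy.
\end{theorem}

\begin{remark}[Minimax rate]
Take $\delta=1/10$ and $b=B$ in Theorem~\ref{thm:upper}, and use $J^*\le B$. The resulting bound is at most a universal constant times $\Psi$. So, in the range of Theorem~\ref{thm:lower}, the smallest error attainable with probability $9/10$ on all well-specified instances is $\Theta(\Psi)$, for every $N$. If $\eps$ is at most a small constant times $\rho B^2$, the sample complexity is
\[
\Theta\left(\frac{\kappa\,(\log M_\cF+\rho\log M_\cG)}{(1-\gamma)(1-\gamma+\rho)^3\,\eps^2}\right).
\]
When $\rho\ge1-\gamma$ we have $\rho B^2\ge B/2$, so this covers all accuracies up to a constant fraction of the range of the values. If $\eps$ lies between a large constant times $\rho B^2$ and a small constant times $B$, the same formula holds without the term $\rho\log M_\cG$.
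\end{remark}

\begin{remark}[Comparison]
Relative to \eqref{eq:old}, the sample complexity improves from $\kappa^2$ to $\kappa$ and, at fixed $\rho$, from $H^6$ to $H$. As $\rho\to0$ it tends to the non-robust rate $\kappa H^4\eps^{-2}\log|\cF|$. The two classes have different prices. For $\rho\asymp1-\gamma$, the coefficient of $\log|\cF|$ is of order $H^4$ and that of $\log|\cG|$ is of order $H^3$. The coefficient $\kappa H$ of $\eps_*$ is also optimal (Remark~\ref{rem:miss}).
\end{remark}

\subsection{Single-Policy Coverage and an Iterative Version}

The opposite test gives a pessimistic algorithm. Let $\Pi$ be a finite set of stationary policies. Use \eqref{eq:param} with $\cV=\{f(\cdot,\pi):f\in\cF,\pi\in\Pi\}$, and output
\begin{equation}\label{eq:pess}
\hat\pi\in\argmax_{\pi\in\Pi}L(\pi),\qquad L(\pi)=\min_{f\in\cF}\big\{f(d_0,\pi)+2\kappa H\,R^-(f,f(\cdot,\pi))\big\}.
\end{equation}

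\begin{theorem}[Single-policy coverage]\label{thm:single}
Suppose that Assumption~\ref{as:min} holds and that $Q^\pi\in\cF$ for all $\pi\in\Pi$. With probability at least $1-\delta$, the policy \eqref{eq:pess} satisfies, for every $\pi\in\Pi$ with $d^\pi\le\kappa\mu$,
\[
J^\pi-J^{\hat\pi}\le11\,b\sqrt{\frac{\kappa HB\big(\log(9|\cF|^3|\Pi|/\delta)+\rho\log|\cG|\big)}{N}}+4\kappa H\max_{f\in\cF}\,(e_\cF+e_\cG)\big(f(\cdot,\pi)\big).
\]
\end{theorem}

Coverage, completeness and dual realizability are needed here only for the comparator, and coverage only on the nominal model. Some change in the representation assumptions is to be expected. Already without robustness, $Q^*$-realizability and completeness do not suffice under partial coverage \citep{liusnyderwei}.

Using both tests gives an iteration that involves neither $d_0$ nor $\eps_*$. Take $\cV=\{V_f:f\in\cF\}$ and any $f_0\in\cF$, and set
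\begin{equation}\label{eq:iter}
f_k\in\argmin_{f\in\cF}\,(R^++R^-)(f,V_{f_{k-1}}),\qquad k=1,\dots,K.
\end{equation}
Let $\hat\pi$ follow $\pi_{f_{K-k}}$ at time $k<K$ and act arbitrarily afterwards.

\begin{theorem}[Iterative version]\label{thm:iter}
Suppose that Assumption~\ref{as:min} holds and that $\pr_{\pi,P^o}(z_k=\cdot)\le\kappa\mu$ for all $k$ and all non-stationary $\pi$. With probability at least $1-\delta$,
\[
J^*-J^{\hat\pi}\le2b\gamma^K(1-\rho)^K+\kappa H(12\eps_\cF+8\eps_\cG)+22\,b\sqrt{\frac{\kappa HB\Lambda}{N}} .
\]
\end{theorem}

This per-step form of concentratability is the one that the proof of \eqref{eq:old} uses. With $b=H$, each term above improves on its counterpart in \eqref{eq:old} by at least a factor of order $H$.

\subsection{Proof Sketch}

\textit{Step 1:} By \eqref{eq:pinball}, the target depends on $g$ only through a nonnegative loss whose smallest mean is at most $\rho b$. Such a loss has a light lower tail. This is Lemma~\ref{lem:noise}.\\
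\textit{Step 2:} Completeness supplies an $h\in\cF$ that locates the set where $f$ exceeds $\cT V$. The offset $\tau$ absorbs the noise on this set, at a cost of order $b^2\Lambda/(\tau N)$. This is Lemma~\ref{lem:test}.\\
\textit{Step 3:} Residuals propagate along kernels in $\cU_z$. The resulting discounted measure has mass $B$ and is dominated by $\kappa H\mu$. Residuals below $2\tau$ cost at most $2\tau B$, and the excess is multiplied by $\kappa H$. The choice of $\tau$ balances the two costs (Appendix~\ref{app:upper}).\\
\textit{Step 4:} The backup is convex in the transition law. An action whose law fluctuates across states by a hidden sign pattern can therefore beat one with the same average law. We make the gain identical for both signs, so that the pattern enters $\cG$ but not $\cF$. This gives the second term of $\Psi$. The first term extends a construction of \citet{xixie} (Appendix~\ref{app:lower}).

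\section{An Example on Which RFQI Is Slower}

Lemma~7 of \citet{rfqi} applies completeness to $\cT_gV_f$, although their Assumption~2 concerns only $\cT V_f$. \citet{rpq} assume completeness for every $g\in\cG$. Our results do not need that stronger assumption. The following example shows that \eqref{eq:old} can fail for RFQI without it.

\begin{proposition}\label{prop:rfqi}
Let $\gamma=\rho=1/2$. For all large $N$ there is a well-specified instance with a fail state, $\kappa=8$, $|\cF|=4$ and $|\cG|=3$ on which, with probability at least $0.021$, the RFQI policy has suboptimality $N^{-1/4}/8$ for every $K\ge2$.
\end{proposition}

\begin{proof}
RFQI starts from $Q_0=0$. Given $V=V_{Q_k}$, it chooses $g\in\cG$ to maximize $\En[\min\{V(s'),g(z)\}-\rho g(z)]$. It then lets $Q_{k+1}$ be the least-squares fit of $y_{V,g}$ in $\cF$.

Let $\Delta=N^{-1/4}/8$. The states are $s_0,x_1,x_2,x_3,\bot$, the actions are $1$ and $2$, and the initial state is $s_0$. Under both actions, $s_0$ and $x_2$ move to $x_3$, the state $x_1$ moves to $x_3$ or $\bot$ with equal probability, and $x_3$ and $\bot$ move to $\bot$. The nonzero rewards are $r(s_0,1)=\Delta$ and $r(x_3,\cdot)=1$. Under $\mu$ the action is uniform. The states $s_0,x_3,\bot$ have mass $1/4$ each, $x_2$ has mass $N^{-1/2}$, and $x_1$ has the rest. Concentratability holds with $\kappa=8$, even per step.

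We have $Q^*=r+\frac14\one\{s\in\{s_0,x_2\}\}$. Obtain $f'$ from $Q^*$ by swapping the two values at $s_0$ and setting $f'(x_2,\cdot)=0$. Let $g_1=\one\{s\in\{s_0,x_1,x_2\}\}$ and $g_2=\one\{s=s_0\}$. Take $\cF=\{0,r,Q^*,f'\}$ and $\cG=\{0,g_1,g_2\}$. The backup of $0$ is $r$, with optimal dual function $0$. The backup of every other member is $Q^*$, with optimal dual function $g_1$. So the instance is well specified.

Let $n_0$ and $n_2$ count the samples at $s_0$ and $x_2$, and let $S=\sum_{i:s_i=x_1}(\one\{s_i'=x_3\}-\frac12)$. Consider the event that $s_0$ and $x_3$ are sampled, $n_2>\sqrt N/4$, and $S+n_2/2<0$. As $N\to\infty$, $n_2/\sqrt N\to1$ in probability and $S/\sqrt N$ converges in law to $\mathcal N(0,1/16)$. The probability of the event thus tends to $\Phi(-2)>0.022$.

On this event the first iteration chooses $g=0$ and $Q_1=r$. Whenever $Q_k\ne0$, the total dual scores of $0,g_1,g_2$ are $0$, $n_0/2+n_2/2+S$ and $n_0/2$. So $g_2$ is chosen, and the target is $r+\frac14\one\{s=s_0\}$. The total squared loss of $f'$ is $n_0\Delta^2\le\sqrt N/64$. That of $Q^*$ is $n_2/16>\sqrt N/64$. Those of $0$ and $r$ are at least $n_0/16>n_0\Delta^2$. Hence $Q_k=f'$ for all $k\ge2$, and its greedy policy loses $\Delta$.
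\end{proof}

\section{Conclusion}

We determined the minimax error of offline TV-robust RL with value and dual classes, and showed that one realizable dual function is enough to attain it. Our results are statistical. The algorithms take a bound on $\kappa$ as input and solve min--max problems over the classes, and we do not know how to implement them with regression oracles alone. The lower bound concerns the setting of Theorem~\ref{thm:upper}; we do not claim that Theorems~\ref{thm:single} and~\ref{thm:iter} are optimal under their own assumptions.

\appendix
\section*{Appendix}

\section{Useful Technical Results}

Hoeffding's lemma states that a centered variable $X$ lying in an interval of length $b$ satisfies $\E e^{\lambda X}\le e^{\lambda^2b^2/8}$. We combine it with the following form of Markov's inequality.

\begin{lemma}\label{lem:markov}
Let $\varphi$ be a fixed function of one sample, and let $\ell>0$.
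\begin{enumerate}
\item[(a)] If $\E e^{\lambda\varphi}\le1$ for some $\lambda>0$, then $\En\varphi\le\ell/(\lambda N)$ with probability at least $1-e^{-\ell}$.
\item[(b)] If $0\le\varphi\le b$, each of the bounds $\En\varphi\le2\E\varphi+b\ell/N$ and $\En\varphi\ge\frac12\E\varphi-b\ell/N$ holds with probability at least $1-e^{-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Markov's inequality for $e^{\lambda N\En\varphi}$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. So (a) applies with $\lambda=1/b$ to $\varphi-2\E\varphi$ and to $\frac12\E\varphi-\varphi$, which gives (b).
\end{proof}

For the lower bound we use the inequalities $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, $\mathrm{KL}\le\chi^2$ and $\mathrm{TV}\le\frac12\sqrt{\chi^2}$. We also use that every test between two equally likely laws errs with probability at least $(1-\mathrm{TV})/2$. See \citet[Chapter 2]{tsybakov}.

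\section{Proofs of Proposition~\ref{prop:dual} and Lemmas~\ref{lem:noise} and~\ref{lem:test}}\label{app:dual}

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
If $P_z\in\cP_z$, then $\min\{P_z,P^o_z\}$ has mass at least $1-\rho$. So $P_z\ge u$ for some $u\in\cU_z$, and $P_zV\ge uV+\rho\min V$. Conversely, adding mass $\rho$ at a minimizer of $V$ to any $u\in\cU_z$ gives a member of $\cP_z$. This proves the first identity.

For $u\in\cU_z$ and $\eta\ge0$, the measure $P_z^o-u$ is nonnegative with mass $\rho$. Therefore
\[
uV\ge u\min\{V,\eta\}\ge P^o_z\min\{V,\eta\}-\rho\eta .
\]
Now form $u$ by removing mass $\rho$ from $P^o_z$ at the largest values of $V$, and let $\eta$ be the smallest value from which mass is removed. Then $u$ is supported on $\{V\le\eta\}$ and $P^o_z-u$ on $\{V\ge\eta\}$. Both inequalities become equalities.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
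Let $\psi_*=\min_{\eta\in[0,b]}\E\,\psi(\eta,V(s'))$ and $\psi_g=\psi(g(z),V(s'))\in[0,b]$. Taking $\eta=b$ shows that $\psi_*\le\rho b$. By \eqref{eq:pinball} and Proposition~\ref{prop:dual}, the decomposition holds with
\[
X_V=\gamma(1-\rho)\big(V(s')-P^o_zV\big),\qquad Y_{V,g}=\gamma(\psi_*-\psi_g).
\]
The claims about $X_V$ and the bound $Y_{V,g}\le\rho b$ are immediate.

For $\lambda\ge0$, convexity gives $e^{-\lambda\psi_g}\le1-(1-e^{-\lambda b})\psi_g/b$. Since $\E\psi_g\ge\psi_*$ and $1-e^{-x}\ge x-x^2/2$ for $x\ge0$,
\[
\E\,e^{\lambda(\psi_*-\psi_g)}\le\exp\Big(\lambda\psi_*-(1-e^{-\lambda b})\frac{\psi_*}{b}\Big)\le e^{\lambda^2b\psi_*/2}\le e^{\lambda^2\rho b^2/2}.
\]
Replacing $\lambda$ by $\gamma\lambda$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
Put $\ell=\log(9|\cF|^2|\cV|/\delta)$. By \eqref{eq:param} and $\tau\le b$,
\[
\xi=\frac{b^2\Lambda}{\tau N}\ge\frac{b^2\ell}{\tau N}\ge\frac{b\ell}{N}.
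\]
For each $V\in\cV$ fix $h_V\in\cF$ and $g_V\in\cG$ that attain $e_\cF(V)$ and $e_\cG(V)$. They do not depend on the data. Let $w$ range over the at most $|\cF|^2$ functions $\one\{f-h>2\tau\}$ with $f,h\in\cF$.

\emph{The good event.} We require, for all $w$, $V$ and $g$,
\begin{equation}\label{eq:events}
\En[w(X_V-\tau/2)]\le\xi,\qquad
\En[w(\cT_{g_V}V-y_{V,g_V}-\tau/2)]\le\xi,\qquad
\En[w(Y_{V,g}-\tau/2)]\le\xi .
\end{equation}
Fix $(w,V)$. Given $z$, both $X_V$ and $\cT_{g_V}V-y_{V,g_V}$ are centered and lie in intervals of length $b$, and $w(z)\in\{0,1\}$. By Hoeffding's lemma and Lemma~\ref{lem:markov}(a) with $\lambda=4\tau/b^2$, each of the first two bounds fails with probability at most $e^{-\ell}$.

For the third bound there are two cases. If $\rho\log|\cG|>\rho^2n$, then $\Lambda\ge\rho^2n$. Hence $\tau/2\ge\rho b\ge Y_{V,g}$, and the bound always holds. Otherwise $\Lambda=\ell+\rho\log|\cG|$. By Lemma~\ref{lem:noise}, we may apply Lemma~\ref{lem:markov}(a) with $\lambda=\tau/(\rho b^2)$ and with $\ell+\log|\cG|$ in place of $\ell$. Outside an event of probability $e^{-\ell}$, all $g\in\cG$ then satisfy
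\[
\En[w(Y_{V,g}-\tau/2)]\le\frac{\rho b^2(\ell+\log|\cG|)}{\tau N}\le\xi .
\]

We also require, for all $f$ and $V$,
\begin{align*}
\En\varphi&\le2\E_\mu\varphi+\xi&&\text{for }\varphi\in\{(D)_+,\ (-D)_+,\ |h_V-\cT V|,\ \cT V-\cT_{g_V}V\},\\
\En\varphi&\ge\tfrac12\E_\mu\varphi-\xi&&\text{for }\varphi\in\{(D-2\tau)_+,\ (-D-2\tau)_+\}.
\end{align*}
These functions take values in $[0,b]$; for $\cT V-\cT_{g_V}V$ this follows from \eqref{eq:pinball}. So Lemma~\ref{lem:markov}(b) applies. The total failure probability is at most $(3|\cF|^2|\cV|+6|\cF||\cV|)e^{-\ell}\le\delta$.

On the good event, \eqref{eq:events} gives, for all $w$, $V$ and $g$,
\begin{align}
\En[w(y_{V,g}-\cT V-\tau)]&\le2\xi,\label{eq:up}\\
\En[w(\cT V-y_{V,g_V}-\tau)]&\le\xi+\En[\cT V-\cT_{g_V}V]\le2e_\cG(V)+2\xi.\label{eq:down}
\end{align}

\emph{Proof of \eqref{eq:t1} and \eqref{eq:t2}.} Write $f-y_{V,g_V}-\tau=D+(\cT V-y_{V,g_V}-\tau)$. Choosing $g=g_V$ in $R^+$ and using \eqref{eq:down} gives $R^+\le\En(D)_++2e_\cG(V)+2\xi$. This implies \eqref{eq:t1}. Likewise, $y_{V,g}-f-\tau=-D+(y_{V,g}-\cT V-\tau)$ and \eqref{eq:up} give $R^-\le\En(-D)_++2\xi$. This implies \eqref{eq:t2}.

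\emph{Proof of \eqref{eq:t3} and \eqref{eq:t4}.} For real $x,x'$, a check of signs shows that
\begin{equation}\label{eq:plug}
\one\{x'>0\}\,x\ge(x)_+-|x-x'|.
\end{equation}
Take $w=\one\{f-h_V>2\tau\}$. For every $g\in\cG$, \eqref{eq:up} and \eqref{eq:plug} give
\begin{align*}
\En[w(f-y_{V,g}-\tau)]&=\En[w(D-2\tau)]-\En[w(y_{V,g}-\cT V-\tau)]\\
&\ge\En(D-2\tau)_+-\En|h_V-\cT V|-2\xi\\
&\ge\tfrac12\E_\mu(D-2\tau)_+-2e_\cF(V)-4\xi .
\end{align*}
The last expression is thus a lower bound on $R^+$, which is \eqref{eq:t3}. Next take $w=\one\{h_V-f>2\tau\}$ and $g=g_V$. By \eqref{eq:down} and \eqref{eq:plug},
\begin{align*}
R^-&\ge\En[w(-D-2\tau)]-\En[w(\cT V-y_{V,g_V}-\tau)]\\
&\ge\tfrac12\E_\mu(-D-2\tau)_+-2e_\cF(V)-2e_\cG(V)-4\xi,
\end{align*}
which is \eqref{eq:t4}.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper}, \ref{thm:single} and~\ref{thm:iter}}\label{app:upper}

Call $U=(U_z)_z$ a \emph{trimmed kernel} if $U_z\in\cU_z$ for all $z$. Start from $d_0$, follow a Markov policy $\pi$, and move by trimmed kernels, which may vary with time. The resulting measure $\nu_k$ on pairs at time $k$ satisfies
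\begin{equation}\label{eq:nu}
\nu_k(\cS\times\cA)=(1-\rho)^k,\qquad \nu_k\le\pr_{\pi,P^o}(z_k=\cdot).
\end{equation}

\begin{lemma}[Error propagation]\label{lem:prop}
Let $\pi$ be stationary with $d^\pi\le\kappa\mu$. Let $f$ and $V$ take values in $[0,b]$, let $D=f-\cT V$, and let $x\ge0$.
\begin{enumerate}
\item[(a)] If $V\le f(\cdot,\pi)$, then $V(d_0)-J^\pi\le Bx+\kappa H\,\E_\mu(D-x)_+$.
\item[(b)] If $V\ge f(\cdot,\pi)$, then $J^\pi-V(d_0)\le Bx+\kappa H\,\E_\mu(-D-x)_+$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), let $U$ attain the minimum in $\cT V^\pi$. Then $\cT V-\cT V^\pi\le\gamma U(V-V^\pi)$, and so
\[
V-V^\pi\le(f-\cT V^\pi)(\cdot,\pi)\le\big(D+\gamma U(V-V^\pi)\big)(\cdot,\pi).
\]
Iterating gives $V(d_0)-J^\pi\le\nu D$, where $\nu=\sum_k\gamma^k\nu_k$. By \eqref{eq:nu}, $\nu$ has mass $B$ and $\nu\le Hd^\pi\le\kappa H\mu$. Now use $D\le x+(D-x)_+$.

For (b), let $U$ attain the minimum in $\cT V$. Then $V^\pi-V\le\big(-D+\gamma U(V^\pi-V)\big)(\cdot,\pi)$, and the same argument applies.
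\end{proof}

By \eqref{eq:param} and the definition of $\xi$,
\begin{equation}\label{eq:balance}
2\tau B+14\kappa H\xi=\tfrac{11}{2}\tau B=11\,b\sqrt{\kappa HB\Lambda/N}.
\end{equation}
If $\tau>b$, this exceeds $B\ge J^*$ and all three theorems are trivial. We therefore assume $\tau\le b$ and work on the event of Lemma~\ref{lem:test}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:upper}}]
Let $O(f)=V_f(d_0)-2\kappa HR^+(f,V_f)$ be the objective of RQS. Lemma~\ref{lem:prop}(a) with $\pi=\hat\pi$ and $x=2\tau$, followed by \eqref{eq:t3}, gives
\[
J^{\hat\pi}\ge O(\hat f)-2\tau B-4\kappa H\eps_\cF-8\kappa H\xi .
\]
Let $f$ attain $\eps_*$ and put $D=f-\cT V_f$. Since $V_f\ge f(\cdot,\pi^*)$, Lemma~\ref{lem:prop}(b) with $x=0$ gives $V_f(d_0)\ge J^*-\kappa H\E_\mu(-D)_+$. Together with \eqref{eq:t1},
\begin{align*}
O(\hat f)\ge O(f)&\ge J^*-\kappa H\big(\E_\mu(-D)_++4\E_\mu(D)_++4e_\cG(V_f)+6\xi\big)\\
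&\ge J^*-4\kappa H\eps_*-6\kappa H\xi .
\end{align*}
Combine the two bounds and use \eqref{eq:balance}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:single}}]
Take $f=Q^{\hat\pi}$ in the definition of $L(\hat\pi)$. Its residual is zero, so \eqref{eq:t2} gives $L(\hat\pi)\le J^{\hat\pi}+6\kappa H\xi$.

Now let $d^\pi\le\kappa\mu$, let $f$ attain $L(\pi)$, and put $V=f(\cdot,\pi)$. Lemma~\ref{lem:prop}(b) with $x=2\tau$ and \eqref{eq:t4} give
\[
J^\pi\le L(\pi)+2\tau B+4\kappa H\big(e_\cF(V)+e_\cG(V)\big)+8\kappa H\xi .
\]
The claim follows from $L(\pi)\le L(\hat\pi)$, \eqref{eq:balance} and $|\cV|\le|\cF||\Pi|$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:iter}}]
Write $V_k=V_{f_k}$ and $D_k=f_k-\cT V_{k-1}$. Apply \eqref{eq:t1} and \eqref{eq:t2} to the member of $\cF$ that attains $e_\cF(V_{k-1})$. They show that the minimum in \eqref{eq:iter} is at most $2\eps_\cF+2\eps_\cG+6\xi$. Adding \eqref{eq:t3} and \eqref{eq:t4} then gives
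\[
\E_\mu(|D_k|-2\tau)_+\le\zeta:=12\eps_\cF+8\eps_\cG+28\xi .
\]

Let $U_k$ attain the minimum in $\cT V_{k-1}$. Then $V^*-V_k\le\big(-D_k+\gamma U_k(V^*-V_{k-1})\big)(\cdot,\pi^*)$. Iterating, with measures $\nu_k^*$ as in \eqref{eq:nu},
\[
J^*-V_K(d_0)\le\sum_{k<K}\gamma^k\nu_k^*(-D_{K-k})+b\gamma^K(1-\rho)^K .
\]

Fix $P\in\cP$. As in the proof of Proposition~\ref{prop:dual}, there is a trimmed kernel $U\le P$. We have $V_k\le(r+D_k+\gamma UV_{k-1})(\cdot,\pi_{f_k})$. Let $\nu_k$ be generated by $\hat\pi$ and $U$. Iterating,
\[
V_K(d_0)\le\sum_{k<K}\gamma^k\nu_kr+\sum_{k<K}\gamma^k\nu_kD_{K-k}+b\gamma^K(1-\rho)^K .
\]
Since $U\le P$ and $r\ge0$, the first sum is at most the return of $\hat\pi$ under $P$.

By \eqref{eq:nu} and per-step coverage, $\nu_k^*(-D_{K-k})+\nu_kD_{K-k}\le4\tau(1-\rho)^k+\kappa\zeta$. Add the two bounds and take the infimum over $P$ to get
\[
J^*-J^{\hat\pi}\le2b\gamma^K(1-\rho)^K+4\tau B+\kappa H\zeta .
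\]
Finally, $4\tau B+28\kappa H\xi$ is twice \eqref{eq:balance}.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We describe a template, reduce learning on it to testing, and then give one family of instances for each term of $\Psi$. We repeatedly use $\rho B\le1$.

\subsection{The template}

The actions are $\pm1$. The states are $\top$, $\bot$ and a core $\cX=[d]\times[m]$. The initial distribution is uniform on $\cX$. Under $P^o$, the states $\top$ and $\bot$ are absorbing, with rewards $1$ and $0$. Fix $0<t\le1/(8B)$. Every core pair has reward
\[
r_0=\tfrac12\big(1+\gamma B(\rho/2-t)\big)\in[0,1].
\]
An instance is specified by $\theta\in\{\pm1\}^d$, a set $I\subseteq[m]$ with $|I|\ge m/2$, and nonnegative functions $p,q$. From a core pair $z=((j,x),a)$, the nominal model moves to $\top$ with probability $p(z)$ and to $\bot$ with probability $q(z)$. Otherwise it moves to a uniform state of $[d]\times I$. We require
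\begin{gather}
(p-\rho)_+-q=t\,\one\{a=\theta_j\}-\rho/2,\label{eq:c1}\\
p+q\ge\rho,\qquad\max\{p,\rho\}+q\le1,\qquad\max\{p,\rho\}+q\le2/B\ \text{ if }x\in I.\label{eq:c2}
\end{gather}

\emph{Values.} Let $V$ equal $B$ at $\top$, $B/2$ on $\cX$ and $0$ at $\bot$. Then $\cT V$ equals $B$ at $\top$ and $0$ at $\bot$. At a core pair, removing mass $\rho$ from the largest values leaves $(p-\rho)_+$ on $\top$ and $1-q-\max\{p,\rho\}$ on $\cX$. Hence
\begin{equation}\label{eq:trim}
\min_{u\in\cU_z}uV=\tfrac B2\big(1-\rho-q+(p-\rho)_+\big).
\end{equation}
By \eqref{eq:c1} and $1+\gamma(1-\rho)B=B$, we get $\cT V=Q_\theta$, where
\[
Q_\theta((j,x),a)=\frac B2-\frac{\gamma Bt}{2}\one\{a\ne\theta_j\},\qquad Q_\theta(\top,\cdot)=B,\qquad Q_\theta(\bot,\cdot)=0 .
\]
Since $V_{Q_\theta}=V$ and $\min V=0$, we have $Q^*=Q_\theta$ and $V^*=V$. Take $\cF=\{Q_{\theta'}:\theta'\in\{\pm1\}^d\}$. Every $f\in\cF$ has $V_f=V$, so $\cT V_f=Q_\theta\in\cF$.

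\emph{Dual functions.} At a core pair, the dual objective in Proposition~\ref{prop:dual} equals $\frac B2(1-\rho-q+(p-\rho))$ at $\eta=B$, and $\frac B2(1-\rho-q)$ at $\eta=B/2$. By \eqref{eq:trim}, $\eta=B$ is optimal when $p\ge\rho$, and $\eta=B/2$ is optimal when $p\le\rho$. All dual functions below equal $B$ at $\top$ and $0$ at $\bot$, which is optimal there.

\emph{Coverage.} Let $\alpha=4B/(\kappa H)\le1/2$, so that $N\alpha=4n$. Let $\mu$ spread mass $\alpha$ uniformly over the $2dm$ core pairs, and mass $1-\alpha$ uniformly over the other four pairs. Each of those four has mass at least $1/8\ge1/\kappa$. Under any policy, \eqref{eq:c2} shows that a given core state is occupied at time $k$ with nominal probability at most $2(1-\rho)^k/(dm)$. Hence $d^\pi(z)\le2B/(Hdm)=\kappa\mu(z)$ on the core.

\subsection{Reduction to testing}

In the \emph{reference process}, the states $(j_k,x_k)$ are i.i.d.\ uniform on $[d]\times I$, and a policy $\pi$ chooses the actions. Put $\omega=(1-2/B)_+$ and, with $0^0=1$,
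\[
Z(\pi)=(1-\gamma\omega)\sum_{k\ge0}(\gamma\omega)^k\,\pr_{\rm ref}(a_k\ne\theta_{j_k})\in[0,1].
\]

\begin{lemma}\label{lem:reduce}
Every policy satisfies $J^*-J^\pi\ge B^2tZ(\pi)/24$. If a learner has $\E Z(\hat\pi)\ge1/4$ under a prior on the instances, then on some instance $\pr(J^*-J^{\hat\pi}\ge B^2t/192)\ge1/7$.
\end{lemma}

\begin{proof}
Let $P^\dagger\in\cP$ move mass $\rho$ from the largest values of $V^*$ to $\bot$, taking it uniformly within $[d]\times I$. Then $Q^*=r+\gamma P^\dagger V^*$. The robust value $J^\pi$ is at most the return under $P^\dagger$. Telescoping under $P^\dagger$ gives
\[
J^*-J^\pi\ge\E_{\pi,P^\dagger}\sum_k\gamma^k\big(V^*(s_k)-Q^*(z_k)\big)=\frac{\gamma Bt}2\sum_k\gamma^k\,\pr_{\pi,P^\dagger}(s_k\in\cX,\ a_k\ne\theta_{j_k}).
\]
The initial state lies in $[d]\times I$ with probability at least $1/2$, and is then uniform there. By \eqref{eq:c2}, $P^\dagger$ keeps the process in $[d]\times I$ with probability at least $\omega$ under either action, and the next state is then uniform there. So every history $(z_0,\dots,z_k)$ inside $[d]\times I$ has probability at least $\omega^k/2$ times its reference probability. Therefore
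\[
J^*-J^\pi\ge\frac{\gamma Bt\,Z(\pi)}{4(1-\gamma\omega)}\ge\frac{B^2t\,Z(\pi)}{24},
\]
because $\gamma\ge1/2$ and $1-\gamma\omega\le(1-\gamma)+2/B\le3/B$. Finally, $Z\in[0,1]$ and $\E Z\ge1/4$ imply $\pr(Z\ge1/8)\ge1/7$.
\end{proof}

Within each family below, $r,d_0,\mu,\cF$ and $\cG$ are the same for all instances. Only the data carry information about $\theta$.

\subsection{The price of the dual class}\label{app:G}

Let $d=1$, $m=2^{\lfloor\log_2M_\cG\rfloor}$ and $I=[m]$, and set
\[
t=t_\cG=\min\Big\{\frac\rho8,\ \frac1{40}\sqrt{\frac{\rho\log m}{n}}\Big\}.
\]
Let $\Sigma\subset\{\pm1\}^m$ consist of the $m$ orthogonal rows of a Hadamard matrix. Draw $\theta\in\{\pm1\}$ and $\sigma\in\Sigma$ independently and uniformly, and put
\[
p=\rho+2t\,\sigma(x)\one\{a=\theta\},\qquad q=\rho/2+t\,\sigma(x)\one\{a=\theta\}.
\]
Condition \eqref{eq:c1} holds for both signs of $\sigma(x)$. Condition \eqref{eq:c2} holds because $p+q\ge9\rho/8$ and $\max\{p,\rho\}+q\le15\rho/8$.

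Let $g_\sigma$ equal $B$ on core pairs with $\sigma(x)=1$, and $B/2$ on the other core pairs. It is an optimal dual function for either value of $\theta$. With $\cG=\{g_\sigma:\sigma\in\Sigma\}$, every instance is well specified, $|\cF|=2$, and $|\cG|=m\le M_\cG$.

Let $\pr_0$ be the law of one sample when $(p,q)=(\rho,\rho/2)$ at all core pairs. The likelihood ratio of one sample under $(\theta,\sigma)$ with respect to $\pr_0$ is
\[
L_\sigma=1+t\,\sigma(x)\,\one\{s\in\cX,\ a=\theta\}\,v(s'),\qquad
v(\top)=v(\bot)=\frac2\rho,\qquad v|_{\cX}=-\frac{3}{1-3\rho/2}.
\]
Under $\pr_0$, given a core pair, $v(s')$ has mean zero and second moment $6/\rho+9/(1-3\rho/2)\le24/\rho$. By orthogonality,
\[
\E_0[L_\sigma L_{\sigma'}]=1+\beta\,\one\{\sigma=\sigma'\},\qquad\text{where }0\le\beta\le12\alpha t^2/\rho .
\]
Thus $N\beta\le48nt^2/\rho\le(\log m)/16$. Let $\overline\pr_\theta$ be the law of the dataset given $\theta$, averaged over $\sigma$. Then
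\[
\chi^2\big(\overline\pr_\theta\,\big\|\,\pr_0^{\otimes N}\big)=\frac{(1+\beta)^N-1}{m}\le\frac{m^{1/16}-1}{m}\le\frac1{16}.
\]
Each $\overline\pr_\theta$ is within TV distance $1/8$ of $\pr_0^{\otimes N}$, so the two are within $1/4$ of each other. The reference states are independent of $(\theta,\sigma,\cD)$. Every reference action $a_k$ is therefore a randomized test for $\theta$ based on $\cD$, and it errs with probability at least $3/8$. Hence $\E Z(\hat\pi)\ge3/8$.

\subsection{The price of the value class}

Here we hide slowly exiting states among quickly exiting ones of the same value, following \citet{xixie}. Let $d=\lfloor\log_2M_\cF\rfloor$, let $m$ be a large even number, and set
\[
t=t_\cF=\min\Big\{\frac1{8B},\ \frac1{40}\sqrt{\frac dn}\Big\}.
\]
Draw $\theta\in\{\pm1\}^d$ and a set $I\subset[m]$ of size $m/2$ independently and uniformly, and put
\[
p=\rho+t\,\one\{a=\theta_j\}+\tfrac1{16}\one\{x\notin I\},\qquad q=\rho/2+\tfrac1{16}\one\{x\notin I\}.
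\]
Condition \eqref{eq:c1} is immediate. For \eqref{eq:c2}, note that $p\ge\rho$ and $p+q\le\frac34+\frac18+\frac18=1$, and that $p+q\le3\rho/2+t\le2/B$ when $x\in I$. Since $p\ge\rho$, the dual function equal to $B$ on the core is optimal in every instance. So the instances are well specified, with $|\cG|=1$ and $|\cF|=2^d\le M_\cF$.

\emph{Removing the labels.} Fix $k$. Consider the dataset together with the reference states up to time $k$. They contain at most $A_k=2N+k+1$ occurrences of core states. Call the coordinate $x$ of each occurrence its \emph{label}. The \emph{skeleton} consists of $\theta$, everything in the dataset and the reference states except the labels, and the bit $\one\{x\in I\}$ of each label.

These bits are fair coins for the states $s_i$, and they equal $1$ for next states and reference states. The transition probabilities depend on a label only through its bit. Hence the skeleton is independent of $I$.

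Given the skeleton and $I$, the labels are independent, and each is uniform on $I$ or on its complement. They are thus distinct with probability at least $1-A_k^2/m$. After averaging over $I$, their conditional law is invariant under permutations of $[m]$. Given the skeleton and distinctness, they therefore form a uniform tuple of distinct elements. I.i.d.\ uniform labels have both of these properties as well. So replacing the labels by i.i.d.\ uniform ones, drawn independently of the skeleton, changes the joint law of skeleton and labels by at most $2A_k^2/m$ in TV.

\emph{Testing without labels.} The bits are not observed. After the replacement, a core sample carries information about $\theta$ only through $(j,a)$ and whether the next state is $\top$, $\bot$ or in $\cX$. Given $(j,a)$, these three outcomes have probabilities
\[
\rho+\tfrac1{32}+t\,\one\{a=\theta_j\},\qquad\tfrac\rho2+\tfrac1{32},\qquad 1-\tfrac{3\rho}2-\tfrac1{16}-t\,\one\{a=\theta_j\}\ \ge\tfrac1{16}.
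\]
Flipping $\theta_j$ changes this law by a $\chi^2$ divergence of at most $(32+16)t^2$. A sample is a core sample with first coordinate $j$ with probability $\alpha/d$. The two laws of the modified dataset thus satisfy
\[
\mathrm{KL}\le48N\alpha t^2/d=192\,nt^2/d\le1/8,\qquad\mathrm{TV}\le1/4 .
\]
The modified reference states are independent of $\theta$ and of the modified data. Condition on them and on the coordinates of $\theta$ other than $j_k$. Then $a_k$ is a randomized test for $\theta_{j_k}$, and it errs with probability at least $3/8$.

Undoing the replacement and summing over $k$,
\[
\E Z(\hat\pi)\ge\frac38-\frac2m(1-\gamma\omega)\sum_{k\ge0}(\gamma\omega)^k(2N+k+1)^2 .
\]
The series converges, so $\E Z(\hat\pi)\ge1/4$ once $m$ is large enough.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Use the family with the larger value of $t$. By Lemma~\ref{lem:reduce}, on some instance the loss is at least $B^2\max\{t_\cF,t_\cG\}/192$ with probability at least $1/7$. For $M\ge2$ we have $\lfloor\log_2M\rfloor\ge\frac12\log_2M$. Hence $B^2t_\cF$ and $B^2t_\cG$ are at least universal constants times the first and second terms of $\Psi$, respectively.
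\end{proof}

\begin{remark}\label{rem:miss}
In Appendix~\ref{app:G}, give the learner only the dual function equal to $B$ on the core. Then $\eps_\cF=0$, and \eqref{eq:trim} gives $\eps_*\le\alpha Bt/2=2B^2t/(\kappa H)$. For any $t\le\rho/8$ and any $N$, the testing argument applies once $m$ is a large enough power of two. So for every $0<\eps\le\rho B^2/(4\kappa H)$, every $N$ and every learner, some instance with $\eps_*\le\eps$ forces a loss of $\kappa H\eps/384$ with probability at least $1/7$.
\end{remark}

\section{Related Works}\label{app:related}

\textbf{Offline RL:} Using a second copy of the value class to test a Bellman residual goes back to \citet{antos}, and \citet{zanette} develop general test functions. Our sets $\{f-h>2\tau\}$ are analogous to the Scheff\'e sets of density estimation \citep{devroye}. Choosing the plausible function with the largest initial value is familiar from \citet{olive}. Lemma~\ref{lem:prop} is a robust form of the telescoping argument of \citet{xiejiang}. The rule \eqref{eq:pess} follows the Bellman-consistent pessimism of \citet{bcp}. The reverse-order policy in Theorem~\ref{thm:iter} follows \citet{scherrer}.

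\textbf{Robust RL:} The dual class, the targets $y_{V,g}$, and the observation that nominal coverage suffices given a fail state are due to \citet{rfqi}. That TV-robust values have range of order $\min\{H,1/\rho\}$ is known \citep{shi,liuxu,lu}. The relation between trimmed means and the quantile loss is classical \citep{koenker,ru}. \citet{blanchet} obtain partial-coverage guarantees from a class of transition models, and \citet{rpq} obtain them for a penalized problem with the help of online data. Theorem~\ref{thm:single} needs neither.

\textbf{Lower bounds:} Hidden subsets of a large state space were used by \citet{foster}. Hidden exit rates, and the choice of rewards that places the core value midway between the two exits, are due to \citet{xixie}. Our value-class family carries their construction to the robust problem and adds the dependence on $\kappa$, $\rho$ and $|\cF|$. The second-moment method for mixtures is standard \citep{ingster}. The dual-class family, in which the hidden pattern changes the optimal dual function and leaves $Q^*$ unchanged, has no counterpart in these works.

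\end{document}
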